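\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\soc}{\mathrm{soc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-free quantum and classical algorithms for SOCP\\ with leading terms quadratic in the inverse precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study second-order cone programs (SOCPs) with $m$ linear constraints and $n$ variables divided among $r$ cones. For scale-invariant inverse precision $\gamma$, Franco Garrido, Dalzell and McArdle solve such programs with $\Ot(\sqrt r\gamma^5+\sqrt m\gamma^4)$ quantum queries, or with $\Ot(n\gamma^4+m\gamma^6)$ classical samples and queries. In the same access models we obtain $\Ot(\sqrt{r+m}\,\gamma^2+\gamma^5)$ quantum queries and $\Ot((r+m)\gamma^2+\gamma^6)$ classical time. Neither bound depends on $n$, and the classical one answers an open question of those authors. Both leading terms are optimal up to logarithms, as functions of $r+m$ and the precision, for computing a primal--dual solution of the underlying feasibility problem. The algorithms solve a sequence of small subproblems and test each solution against the full instance at a randomly chosen precision, which is usually coarse.
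\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Second-order cone programming adds Euclidean norm constraints to linear programming (LP), and is itself a special case of semidefinite programming (SDP). For large instances and moderate precision, multiplicative weights (MW) methods can solve these programs after reading a small part of the input. Franco Garrido, Dalzell and McArdle \cite{FDM} gave quantum and classical solvers of this kind for general SOCPs.

Their work leaves two gaps. The powers of $\gamma$ are much larger than those known for LP. Also, their classical cost grows with the number of variables $n$, while their quantum query cost grows only with the number of cones $r$. They ask whether classical cost $\Ot(r+m)$ is possible at constant $\gamma$ \cite[Section 5]{FDM}. We close both gaps.

\paragraph{Our results}
Let $R$ and $\tilde R\ge1$ bound the sizes of optimal primal and dual solutions, and let $\epsilon$ be the additive error in the objective. Put $\gamma=R\tilde R/\epsilon\ge1$ and $N=r+m$.

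\begin{theorem}[Main theorem]\label{thm:main}
In the access models of \cite{FDM}, a normalised SOCP can be solved to error $\epsilon$ (Definition~\ref{def:socp}), with probability at least $2/3$,
\begin{enumerate}
\item[(i)] by a quantum algorithm whose number of queries to the input is
\[\Ot\big(\min\{\sqrt N\gamma^2+\gamma^5,\ N\gamma^2+\gamma^4\}\big);\]
\item[(ii)] by a classical algorithm whose number of samples, queries and arithmetic operations is
\[\Ot\big(\min\{N\gamma^2+\gamma^6,\ N\gamma^3+\gamma^5\}\big).\]
\end{enumerate}
The hidden factors are polylogarithmic in $N\gamma$ and independent of $n$.
\end{theorem}

Up to logarithms, these bounds improve on \cite{FDM} for all parameter values, by a factor of at least $\sqrt\gamma$ in the quantum case and at least $\gamma$ in the classical case. The quantum bound is $\Ot(\sqrt N\gamma^2)$ when $N\ge\gamma^6$, and the classical bound is $\Ot(N\gamma^2)$ when $N\ge\gamma^4$. Theorem~\ref{thm:lower} gives matching lower bounds for the feasibility problem to which SOCP is reduced.

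Three qualifications apply.
\begin{itemize}
\item Part (i) counts queries to the input. Reference \cite{FDM} also bounds the number of gates by nearly its number of queries, and we make no such claim.
\item As in \cite{FDM}, the primal solution is implicit. Theirs is one Gibbs point on all cones. Ours is a known convex combination of Gibbs points supported on $\Ot(\gamma^2)$ listed cones (on all cones, for the second bound in each minimum). Remark~\ref{rem:format} answers their open question in their own output format too.
\item The quantum lower bound applies to algorithms that return a dual solution, as ours does. It does not exclude a faster algorithm that only decides feasibility.
\end{itemize}

\paragraph{Significance and commentary on the method}
Reference \cite{FDM} left room for a superquadratic quantum speedup when $r\ll n$. By Theorem~\ref{thm:main}, large cones give no such worst-case speedup: the classical cost scales as $N$ and the quantum cost as $\sqrt N$, whatever the cone sizes.

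We treat cones and constraints alike, as $N$ \emph{items} that a primal--dual pair may violate. The algorithm keeps a pool of $\Ot(\gamma^2)$ items. In each of $\Ot(\gamma)$ rounds it solves the problem restricted to the pool and draws a margin $v$, roughly uniformly between $1/\gamma$ and $1$. It doubles the weight of every item violated by at least $v$, and admits each item to the pool with probability about equal to its increase in weight.

An item's weight doubles with probability proportional to its violation, so the average of the solutions is accurate. Yet a typical round needs only a coarse test. Summed over all rounds, testing one item costs $\sum v^{-2}=\Ot(\gamma^2)$ classically and $\sum v^{-1}=\Ot(\gamma)$ quantumly. A covering argument shows that a round with margin $v$ admits only $\Ot(v^{-2})$ items. Quantum search finds them with $\Ot(\sqrt N/v)$ tests, which gives the term $\sqrt N\gamma^2$.

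Reweighting violated constraints and solving sampled subproblems is Clarkson's method \cite{Cla}; see \cite{OV} for quantum versions for LP. Growing both sides of a game is the double oracle method \cite{MGB}, and rounding weight increments is familiar from online set cover \cite{AAABN}. What we add is the random margin and its analysis, together with implementations whose cost is independent of the cone sizes. Other borrowed tools are credited where they are used.

\paragraph{Comparison to current methods}
The table lists the closest bounds known to us, without logarithmic factors. The rows for special cases assume entry queries.

\begin{center}\small
\begin{tabular}{lll}
\hline
Problem & Quantum queries & Classical cost\\ \hline
LP (cones of size one) & $\sqrt N\gamma^3$ \cite{vAGlp}; $\sqrt N\gamma^{2.5}$ \cite{BGJST,GJLW} & $N\gamma^2$ \cite{GK}\\
One Euclidean ball & $\sqrt m\gamma^4+\sqrt n\gamma^8$ \cite{LCW} & $(m+n)\gamma^2$ \cite{CHW}\\
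SOCP \cite{FDM} & $\sqrt r\gamma^5+\sqrt m\gamma^4$ & $n\gamma^4+m\gamma^6$\\
SOCP, this paper & $\sqrt N\gamma^2+\gamma^5$ & $N\gamma^2+\gamma^6$\\ \hline
\end{tabular}
\end{center}

For $N\gg\gamma^5$, our quantum bound for general SOCP is below the LP bounds in the table. Brand\~ao, Dalzell, Gily\'en and Vasconcelos \cite{BDGV} recently gave a classical solver for $s$-sparse SDPs with running time $\Ot(ns\gamma^{4.5}+ms\gamma^2)$. It needs no sampling access, but its cost remains at least linear in $n$. For LP with binary entry queries, a recent quantum lower bound is $\Omega(\sqrt{N\min\{r,m,\gamma\}})$ \cite{Heis}. Interior-point methods have polylogarithmic dependence on the precision and polynomial dependence on $n$, so they address a different regime.

\paragraph{Structure}
Section~\ref{sec:background} defines the problem and the access models. Section~\ref{sec:mw} presents the algorithm, proves its convergence, and reduces its subproblems to two estimation tasks. Sections~\ref{sec:quantum} and~\ref{sec:classical} give the quantum and classical implementations, and Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{app:tools} states the quantum tools we cite.

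\section{Background}\label{sec:background}

\subsection{Second-order cones and their Jordan algebra}

A vector $u\in\mathbb R^n$ has $r$ blocks $u^{(k)}=(u^{(k)}_0,\vec u^{(k)})$. The product of second-order cones is
\[\cL=\{x:\|\vec x^{(k)}\|\le x^{(k)}_0\text{ for all }k\},\]
where $\|\cdot\|$ is the Euclidean norm. The identity $\mathbf e$ has all blocks equal to $(1,\vec0)$, and $\Tr x=2\ip{\mathbf e}{x}$. We use the dual pair of norms
\[
\|u\|_\soc=\max_k\big(|u^{(k)}_0|+\|\vec u^{(k)}\|\big),\qquad
\|x\|_*=\sum_k\max\{|x^{(k)}_0|,\|\vec x^{(k)}\|\}.
\]
Let $\cX=\{x\in\cL:\ip{\mathbf e}{x}=1\}$, so that $\|x\|_*=1$ on $\cX$. The Jordan exponential acts blockwise. On a block $(u_0,\vec u)$ with $\rho=\|\vec u\|$, it equals $e^{u_0}(\cosh\rho,\frac{\sinh\rho}{\rho}\vec u)$. Define
\[\Psi(u)=\log\big(\tfrac12\Tr e^u\big)=\log\sum_ke^{u_0^{(k)}}\cosh\|\vec u^{(k)}\|.\]
The following properties are standard; see \cite{BLLV} for general symmetric cones.

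\begin{lemma}\label{lem:psi}
The Gibbs point $\nabla\Psi(u)=2e^u/\Tr e^u$ lies in $\cX$. We have $\Psi(0)=\log r$ and $\max_{x\in\cX}\ip xu\le\Psi(u)+\log2$. The function $\Psi$ is convex, and
\[\Psi(u+d)\le\Psi(u)+\ip{\nabla\Psi(u)}{d}+\|d\|_\soc^2.\]
\end{lemma}
\begin{proof}
The gradient formula follows by differentiation. The maximum equals $\max_k(u_0^{(k)}+\|\vec u^{(k)}\|)$, and $\cosh\rho\ge e^\rho/2$.

Write $\Psi=\log\sum_ke^{f_k}$ with $f_k=u_0^{(k)}+\log\cosh\|\vec u^{(k)}\|$. The gradient of $\log\cosh\|\cdot\|$ has norm $\tanh\rho\le1$. Its Hessian has eigenvalues $1/\cosh^2\rho$ and $\tanh(\rho)/\rho$, both in $[0,1]$. So in direction $d$ we have $|f_k'|\le\|d\|_\soc$ and $0\le f_k''\le\|d\|_\soc^2$. With $k$ distributed proportionally to $e^{f_k}$, it follows that $\Psi''=\operatorname{Var}(f_k')+\E f_k''\in[0,2\|d\|_\soc^2]$.
\end{proof}

\subsection{Second-order cone programs}

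\begin{definition}[Normalised SOCP]\label{def:socp}
The program is $\OPT=\max\{c^\top x:Ax\le b,\ x\in\cL\}$, where $A$ has rows $A_1,\dots,A_m$. We assume that $\|c\|_\soc\le1$, $\|A_j\|_\soc\le1$ and $|b_j|\le R$, and that some optimal $x$ has $\Tr x\le R$. We also assume a dual solution $y^*\ge0$ with $A^\top y^*-c\in\cL$, $b^\top y^*=\OPT$ and $\|y^*\|_1\le\tilde R$.

To \emph{solve it to error $\epsilon$} is to return a number $\lambda$ and a description of a point $x\in\cL$ with
\[\OPT\in[\lambda,\lambda+\epsilon],\qquad c^\top x\ge\lambda,\qquad Ax\le b+\frac{\epsilon}{4\tilde R}\mathbf1.\]
\end{definition}

\begin{definition}[$\theta$-feasibility]
Let $\|A_j\|_\soc\le1$ and $|b_j|\le1$. A point $x\in\cL$ is \emph{$\theta$-feasible} if $\Tr x=1$ and $Ax\le b+\theta\mathbf1$. The task is to return a $\theta$-feasible point, or to report correctly that no $0$-feasible point exists.
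\end{definition}

We view a feasibility instance as a game. Put $a_j=\frac14A_j-\frac12b_j\mathbf e$, so that $\|a_j\|_\soc\le1$, and let $a(y)=\sum_jy_ja_j$. Define
\[g_j(x)=\ip{a_j}{x},\qquad h_k(y)=a^{(k)}_0(y)-\|\vec a^{(k)}(y)\|.\]
For $x\in\cX$ and $y$ in the probability simplex $\Delta_m$, we have $2g_j(x)=(A\frac x2-b)_j$ and
\begin{equation}\label{eq:weak}
\min_kh_k(y)=\min_{x'\in\cX}\ip{a(y)}{x'}\le\max_jg_j(x).
\end{equation}

\begin{definition}[Items, violations and solutions]
The set of \emph{items} $E$ consists of the $m$ constraints and the $r$ cones. For $z=(x,y,\nu)$ in $\cZ=\cX\times\Delta_m\times[-1,1]$, the \emph{violations} of constraint $j$ and of cone $k$ are
\[V_j(z)=g_j(x)-\nu,\qquad V_k(z)=\nu-h_k(y).\]
We call $z$ a \emph{$\theta$-solution} if $V_i(z)\le\theta$ for every $i\in E$.
\end{definition}

Each $V_i$ is convex and satisfies $|V_i|\le2$. The next lemma is the usual binary search, as in \cite[Lemma 1]{FDM}.

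\begin{lemma}[Reduction]\label{lem:reduction}
A $(\theta/4)$-solution solves $\theta$-feasibility. A normalised SOCP can be solved to error $\epsilon$ by computing $\frac1{16\gamma}$-solutions of at most $5+\log_2\gamma$ instances, each with $r+1$ cones and $m+1$ constraints.
\end{lemma}
\begin{proof}
If $\nu\le\theta/4$, then every $g_j(x)\le\theta/2$, so $x/2$ is $\theta$-feasible. Otherwise $\min_kh_k(y)>0$, and \eqref{eq:weak} excludes a $0$-feasible point.

For the second claim, let $\theta=1/(4\gamma)$. Given a guess $\lambda'\in[-R,R]$, add a cone of size one with zero data and impose $Ax\le b/R$ and $-c^\top x\le-\lambda'/R$. Say that the guess is accepted if a $\theta$-feasible point is returned. Every $\lambda'\le\OPT$ is accepted. After scaling by $R$, an accepted guess gives $x\in\cL$ with $Ax\le b+R\theta\mathbf1$ and
\[\lambda'-R\theta\le c^\top x\le y^{*\top}Ax\le\OPT+R\tilde R\theta.\]
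Hence $\lambda'\le\OPT+\epsilon/2$. On the grid of spacing $\epsilon/2$ starting at $-R$, binary search finds an accepted $\lambda'$ whose successor is rejected or exceeds $R$. Return its point and $\lambda=\lambda'-\epsilon/2$.
\end{proof}

\subsection{Access model}

We use the oracles of \cite{FDM} for feasibility instances. The objective is accessed as one more row.

\subsubsection{Quantum access model}
A query is a use of one of the following unitaries or its inverse, possibly controlled:
\begin{align*}
O_R&:\ket{j,k}\ket{\bar0}\ket0\mapsto\ket{j,k}\Big(\sum_iA^{(k)}_{ji}\ket i\ket0+\ket{\mathrm{garbage}}\ket1\Big),\\
O_b&:\ket j\ket0\mapsto\ket j\Big(b_j\ket0+\sqrt{1-b_j^2}\ket1\Big).
\end{align*}
We make no assumption about the garbage. Operations that depend only on classical data already known to the algorithm are not queries.

\subsubsection{Classical access model}
At unit cost we may read $A_{ji}^{(k)}$, $b_j$ or $\|A_j^{(k)}\|$, or sample $i$ with probability $(A_{ji}^{(k)})^2/\|A_j^{(k)}\|^2$. Real arithmetic, elementary functions and uniform random numbers also have unit cost. A distribution that the algorithm has written down can be sampled in logarithmic time after linear preprocessing, which we charge to writing it down.

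\medskip
From now on $\theta\le1/4$ and $\Lambda=\log(N/\theta)$. Subroutines are run with failure probability $(\theta/N)^{C'}$ for a large constant $C'$. They are called polynomially many times, so a union bound covers them all. An algorithm that exceeds its stated cost is aborted.

\section{Multiplicative weights with random margins}\label{sec:mw}

\subsection{Subgame oracle and selection oracle}

A \emph{pool} is a set $P\subseteq E$ containing at least one cone and one constraint. Its \emph{subgame} is the instance obtained by deleting all other items. We extend points of a subgame by zeros, which preserves the violations of the items in $P$.

\begin{definition}[Subgame oracle]
Given a pool $P$ and $\eta>0$, return an $\eta$-solution of its subgame.
\end{definition}

\begin{definition}[Selection oracle]
Given implicitly defined numbers $w(i)\ge0$ and explicit thresholds $\xi(i)$ for $i\in E$, return a set $S$ with
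\[\{i:\xi(i)\le w(i)\}\subseteq S\subseteq\{i:\xi(i)\le2w(i)\}.\]
\end{definition}

\subsection{Main algorithm}

Let $C$ be a large absolute constant and let $\delta$ be the power of two in $(\theta/4,\theta/2]$. Set
\[K=\lceil C\Lambda/\theta\rceil,\qquad D=C\Lambda^2,\qquad\Gamma=1+2DK/\delta^2,\qquad\sigma(u)=\min\{1,\Gamma^{2u-2}\}.\]
Thus $\sigma(u)=1$ for $u\ge1$, and $\sigma(u)\le1/\Gamma$ for $u\le1/2$. A \emph{random margin} takes each value $v\in\{\frac12,\frac14,\dots,\delta\}$ with probability $v/2$, and equals $1$ otherwise. Every margin $v$, including $1$, therefore has probability between $v/2$ and $v$.

\begin{alg}\label{alg:main}
Let $P_0$ consist of one cone and one constraint, and let $\pi_0(i)=1/N$ for all $i\in E$. For $t=1,\dots,K$:
\begin{enumerate}
\item Obtain a $(\delta/4)$-solution $z_t$ of the subgame of $P_{t-1}$.
\item Draw a fresh random margin $v_t$. Define, without computing them,
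\begin{equation}\label{eq:weights}
w_t(i)=\pi_{t-1}(i)\,\sigma\big(V_i(z_t)/v_t\big),\qquad\pi_t(i)=\pi_{t-1}(i)+w_t(i).
\end{equation}
\item Draw fresh independent thresholds $\xi_t(i)$, uniform in $[0,1]$. Call the selection oracle on $(w_t,\xi_t)$, and add its output to $P_{t-1}$ to form $P_t$.
\end{enumerate}
Return $\bar z=\frac1K\sum_tz_t$.
\end{alg}

\subsection{Convergence of the main algorithm}

We first show that there are few violation patterns at each resolution. The proof uses Maurey's sampling argument \cite{Pis} for the cones, and Zhang's method of covering by mistake bounds \cite{Zha} for the constraints.

\begin{lemma}[Covering]\label{lem:cover}
For every $v\in(0,1]$ there is a set $\mathcal N_v\subset\mathbb R^E$, depending only on the instance, with $\log|\mathcal N_v|=O(v^{-2}\log^2N)$ and the following property. For each $z\in\cZ$, some $f\in\mathcal N_v$ satisfies $|V_i(z)-f_i|\le v$ for all $i$.
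\end{lemma}
\begin{proof}
After rescaling $v$, it suffices to cover the possible values of $\nu$, $(h_k(y))_k$ and $(g_j(x))_j$ separately. A grid covers $\nu$.

Let $\hat y$ be the empirical distribution of $s$ samples from $y$. The quantity $\|a^{(k)}(\hat y)-a^{(k)}(y)\|$ has mean at most $1/\sqrt s$, and changes by at most $2/s$ when one sample changes. By McDiarmid's inequality, for some $s=O(v^{-2}\log2r)$ it is at most $v/2$ for all $k$ with positive probability. In that case $|h_k(\hat y)-h_k(y)|\le v$ for all $k$. There are at most $m^s$ choices of $\hat y$.

Now fix $x\in\cX$ and start from $u=0$. While some $j$ and some sign $\varsigma$ satisfy $\varsigma\,(g_j(x)-g_j(\nabla\Psi(u)))>v$, add $\frac v2\varsigma a_j$ to $u$. By Lemma~\ref{lem:psi}, the quantity $\Psi(u)-\ip xu$ starts at $\log r$, is always at least $-\log2$, and drops by at least $v^2/2-v^2/4$ in each step. The process therefore stops within $4v^{-2}\log2r$ steps. It stops at one of at most $(2m+1)^{4v^{-2}\log2r}$ vectors $u$, and then $|g_j(\nabla\Psi(u))-g_j(x)|\le v$ for all $j$.
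\end{proof}

For $T\subseteq E$, write $\pi_t(T)$ and $w_t(T)$ for the sums over $T$.

\begin{theorem}[Correctness of the main algorithm]\label{thm:outer}
With probability at least $1-\theta/2$, the following statements hold up to the first time, if any, that an oracle errs.
\begin{enumerate}
\item[(a)] $\sum_tv_t^{-1}=\Ot(\theta^{-1})$ and $\sum_tv_t^{-2}=\Ot(\theta^{-2})$.
\item[(b)] In every round, $\pi_t(E)\le\Gamma$, and at most $8D/v_t^2$ items satisfy $\xi_t(i)\le2w_t(i)$. In particular, $|P_t|=\Ot(\theta^{-2})$.
\item[(c)] The output $\bar z$ is a $\theta$-solution.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $z_t\in\cZ$ even when an oracle errs. We define four events. Their probability bounds use only that $z_t$ is fixed before $v_t$ is drawn, and that $w_t$ is fixed before $\xi_t$ is drawn.

\emph{Event 1.} Each margin $v$ is drawn at most $2Kv$ times. By the Chernoff bound, this fails with probability $O(\Lambda)e^{-K\delta/3}$.

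\emph{Event 2.} Call a set $T$ \emph{missed at time $t$} if $\xi_s(i)>w_s(i)$ for all $s\le t$ and $i\in T$. For fixed $T$, the process
\[\mathbf1[T\text{ is missed at time }t]\cdot\exp\Big(\sum_{s\le t}w_s(T)\Big)\]
is a nonnegative supermartingale starting at $1$, because $\prod_{i\in T}\max\{0,1-w_t(i)\}\le e^{-w_t(T)}$. Since $\pi_0(T)\le1$, Ville's maximal inequality gives
\[\Pr\big[\exists t:\ T\text{ is missed at time }t\text{ and }\pi_t(T)>D/v^2\big]\le e^{1-D/v^2}.\]
Event 2 is that this happens for no margin $v$ and no set $T_f=\{i:f_i>3v/8\}$ with $f\in\mathcal N_{v/8}$. By Lemma~\ref{lem:cover}, for large $C$ it fails with probability $O(\Lambda)e^{-D/2}$.

\emph{Event 3.} In each round with $w_t(E)\le2D/v_t^2$, at most $8D/v_t^2$ items have $\xi_t(i)\le2w_t(i)$. By the Chernoff bound, this fails with probability at most $Ke^{-4D/3}$.

\emph{Event 4.} Let $I_t(i)=\mathbf1[v_t\le V_i(z_t)]$, and let $p_t(i)$ be its conditional mean just before $v_t$ is drawn. The event is that
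\[\sum_tp_t(i)\le2\sum_tI_t(i)+6\Lambda\qquad\text{for all }i.\]
A Bernoulli variable $I$ with mean $p$ satisfies $\E e^{-I}\le e^{-p/2}$. Hence $\exp\sum_t(p_t(i)/2-I_t(i))$ has mean at most $1$, and the event fails with probability at most $Ne^{-3\Lambda}\le\theta^3$.

For large $C$, all four events hold with probability at least $1-\theta/2$. Assume that they do. Event 1 gives $\sum_tv_t^{-1}=O(K\Lambda)$ and $\sum_tv_t^{-2}\le4K/\delta$, which is (a).

For (b), suppose inductively that $\pi_{t-1}(E)\le1+2D(t-1)/\delta^2$, and write $v=v_t$. Choose $f\in\mathcal N_{v/8}$ approximating the violations of $z_t$. Items of $P_{t-1}$ have violation at most $\delta/4\le v/4$, so none lies in $T_f$. Thus $T_f$ is missed at time $t-1$, and $\pi_{t-1}(T_f)\le D/v^2$ by Event 2. Every item outside $T_f$ has violation at most $v/2$. Therefore
\[w_t(E)\le\pi_{t-1}(T_f)+\pi_{t-1}(E)/\Gamma\le D/v^2+1\le2D/v^2.\]
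This completes the induction, and Event 3 gives the rest of (b).

For (c), note that $\pi(i)$ doubles whenever $I_t(i)=1$. Hence $\sum_tI_t(i)\le\log_2(N\Gamma)$. If $V_i(z_t)>\delta$, the largest margin not exceeding $V_i(z_t)$ is at least $V_i(z_t)/2$, so $p_t(i)\ge V_i(z_t)/4$. In all cases, then, $V_i(z_t)\le\delta+4p_t(i)$. Convexity and Event 4 give
\[V_i(\bar z)\le\delta+\frac4K\big(2\log_2(N\Gamma)+6\Lambda\big).\]
Since $\log(N\Gamma)=O(\Lambda+\log C)$, this is at most $\theta$ for large $C$.
\end{proof}

To implement selection, it is enough to know each past violation to an accuracy proportional to the margin of its own round. Put $\tau=1/(20\log^2(N\Gamma))$, so that $1/\tau=\Ot(1)$.

\begin{lemma}[Test for one item]\label{lem:test}
Suppose $\pi_{t-1}(i)\le\Gamma$. Let $\hat w$ be computed by \eqref{eq:weights} from estimates of $V_i(z_s)$, $s\le t$, with errors at most $\tau v_s$. Then the test $\xi_t(i)\le\sqrt2\,\hat w$ accepts if $\xi_t(i)\le w_t(i)$, and rejects if $\xi_t(i)>2w_t(i)$.
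\end{lemma}
\begin{proof}
Let $\sigma_s=\sigma(V_i(z_s)/v_s)$. The function $\log\sigma$ is $(2\log\Gamma)$-Lipschitz, so each $\sigma_s$ is estimated within a factor $e^\mu$, where $\mu=1/(10\log(N\Gamma))$. By concavity, so is each $\log(1+\sigma_s)$. We have
\[\log(Nw_t(i))=\log\sigma_t+\sum_{s<t}\log(1+\sigma_s),\]
and the sum is at most $\log(N\Gamma)$. The error in $\log\hat w$ is thus at most $\mu+(e^\mu-1)\log(N\Gamma)<\log\sqrt2$.
\end{proof}

\subsection{Two-step approach to implementing the subgame oracle}

To solve a subgame we must evaluate constraints at Gibbs points. We first replace a Gibbs point by a linear combination of input rows with known coefficients. We then evaluate the constraints on that combination.

\begin{definition}[Sketch]
For $\beta\ge1$, a \emph{$\beta$-sketch} is an explicit list representing $\tilde x=\sum_lc_lt_l$, where $\sum_l|c_l|$ is at most an absolute constant. Each $t_l$ is supported on one cone $k_l$. There it equals either $(1,\vec0)$ or $(0,\kappa_l\,\vec a^{(k_l)}(y_l))$, where $y_l\in\Delta_m$ is a stored distribution and
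\[1\le\kappa_l\le\beta,\qquad\kappa_l\|\vec a^{(k_l)}(y_l)\|\le1.\]
\end{definition}

A convex combination of $\beta$-sketches is a $\beta$-sketch. Let $p=1$ in the quantum model and $p=2$ in the classical model. Sections~\ref{sec:quantum} and~\ref{sec:classical} supply the following procedures.

\begin{description}
\item[Cone estimation.] Given $k$ and $y\in\Delta_m$, estimate $a_0^{(k)}(y)$ and $\|\vec a^{(k)}(y)\|$ within $\eta$, at cost $\Ot(\eta^{-p})$.
\item[Constraint estimation.] Given a $\beta$-sketch $\tilde x$ and a set $J$ of constraints, estimate $g_j(\tilde x)$ within $\eta$ for all $j\in J$, at total cost $\Ot((|J|+\beta^2)\eta^{-p})$.
\end{description}

Let $\Psi_P$ be $\Psi$ restricted to the cones of $P$, and let $x_P(y)=\nabla\Psi_P(-\beta a(y))\in\cX$. The first step uses multilevel Monte Carlo \cite{Gil}.

\begin{lemma}[Sketching a Gibbs point]\label{lem:sketch}
Given $P$, $y\in\Delta_m$, $\beta\ge1$ and $\eta\le1$, one can compute at cost $\Ot(\beta^p(|P|+\eta^{-2}))$ a $\beta$-sketch $\tilde x$ with $|g_j(\tilde x)-g_j(x_P(y))|\le\eta$ for all $m$ constraints $j$.
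\end{lemma}
\begin{proof}
For a cone $k\in P$, write $a^{(k)}(y)=(s_k,\vec u_k)$ and $\rho_k=\|\vec u_k\|$. Put
\[G_k=e^{-\beta s_k}\cosh(\beta\rho_k),\qquad H_k=e^{-\beta s_k}\sinh(\beta\rho_k)/\rho_k,\]
with $H_k$ extended continuously to $\rho_k=0$. Let $X_k$ equal $(G_k,-H_k\vec u_k)$ on cone $k$ and zero elsewhere. Then $\|X_k\|_*=G_k$ and $x_P(y)=\sum_kX_k/Z$, where $Z=\sum_kG_k$.

Both $\log G_k$ and $\log H_k$ are $\beta$-Lipschitz in each of $s_k$ and $\rho_k$. Cone estimation with error $2^{-\ell-2}/\beta$ thus gives numbers $G_{k,\ell},H_{k,\ell}$ within a factor $\exp(2^{-\ell-1})$ of $G_k,H_k$. Define $X_{k,\ell}$ using these numbers and the exact vector $\vec u_k$. Then $\|X_{k,\ell}-X_k\|_*\le2^{-\ell}G_k$.

Let $L=\lceil\log_2(20/\eta)\rceil$. For the analysis, fix in advance one estimate for every $k\in P$ and $0\le\ell\le L$, and condition on all of them being accurate. The algorithm computes only those it needs.

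Compute level $0$ for every cone of $P$. Let $\mu$ be the distribution proportional to $G_{k,0}$, so that $\mu_k\ge G_k/(eZ)$. For $1\le\ell\le L$, let $Y_\ell$ be the average of $n_\ell$ independent samples of
\[(X_{k,\ell}-X_{k,\ell-1})/\mu_k,\qquad k\sim\mu.\]
Set $\tilde X=\sum_kX_{k,0}+\sum_\ell Y_\ell$, so that $\E\tilde X=\sum_kX_{k,L}$. A sample at level $\ell$ has $\|\cdot\|_*$-norm at most $9\cdot2^{-\ell}Z$. By Hoeffding's inequality, $n_\ell=\lceil O(\Lambda L^24^{-\ell}\eta^{-2})\rceil$ samples ensure that
\[|\ip{a}{Y_\ell-\E Y_\ell}|\le\eta Z/(20L)\qquad\text{for all }a\in\{a_1,\dots,a_m,\mathbf e\}.\]
For these $a$ we get $|\ip a{\tilde X-Zx_P(y)}|\le\eta Z/10$. The number $\ip{\mathbf e}{\tilde X}$ is known, and $\tilde x=\tilde X/\ip{\mathbf e}{\tilde X}$ has the required accuracy. The cost is $\Ot(|P|\beta^p+\sum_\ell n_\ell2^{p\ell}\beta^p)$, which is as claimed because $p\le2$.

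It remains to check that $\tilde x$ is a sketch. Let $\kappa_k=\max\{1,H_{k,0}/(eG_{k,0})\}$. Since $H_k/G_k=\tanh(\beta\rho_k)/\rho_k$ and $\rho_k\le1$, we have
\[\kappa_k\le\beta,\qquad\kappa_k\rho_k\le1,\qquad H_k\le e^2\kappa_kG_k.\]
In terms of $(1,\vec0)$ and $(0,\kappa_k\vec u_k)$, the coefficients of $X_{k,0}$ are therefore $O(G_k)$, and those of a level-$\ell$ sample are $O(2^{-\ell}Z)$. Their absolute values sum to $O(Z)$ in $\tilde X$, and to $O(1)$ in $\tilde x$.
\end{proof}

We now apply Nesterov's smoothing method \cite{Nes}. Its tolerance of inexact gradients was observed in \cite{dA}; we include a proof of the version we need.

\begin{proposition}[Subgame oracle]\label{prop:subgame}
At cost $\Ot(\eta^{-1-p}(|P|+\eta^{-2}))$, one can compute an $\eta$-solution $(x,y,\nu)$ of the subgame of $P$, together with an $\Ot(1/\eta)$-sketch $\tilde x$ satisfying $|g_j(\tilde x)-g_j(x)|\le\eta$ for all $m$ constraints. Here $y$ and $\nu$ are explicit, and $x$ is a known convex combination of $\Ot(1/\eta)$ Gibbs points.
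\end{proposition}
\begin{proof}
Let $J$ be the set of constraints in $P$; all dual vectors below are indexed by $J$. Put $\beta=4\log(2N)/\eta$ and $F(y)=-\Psi_P(-\beta a(y))/\beta$. By Lemma~\ref{lem:psi}, $F$ is concave, $\nabla F(y)=(g_j(x_P(y)))_{j\in J}$, and
\begin{gather}
F(y')\ge F(y)+\ip{\nabla F(y)}{y'-y}-\beta\|y'-y\|_1^2,\label{eq:smooth}\\
F(0)\ge-\frac{\log N}\beta,\qquad F(y)\le\min_{k\in P}h_k(y)+\frac{\log2}\beta.\label{eq:softmin}
\end{gather}
Let $T=\lceil3\beta\rceil$, $\alpha_t=t/(4\beta)$ and $S_t=\sum_{s\le t}\alpha_s$. Then $\beta\alpha_t^2/S_t\le\frac12$ and $S_T\ge\beta$. Starting from uniform $q_0=\bar y_0$, compute for $t=1,\dots,T$
\[
y_t=\frac{S_{t-1}\bar y_{t-1}+\alpha_tq_{t-1}}{S_t},\qquad
q_{t,j}\propto q_{t-1,j}e^{\alpha_t\hat g_{t,j}},\qquad
\bar y_t=\frac{S_{t-1}\bar y_{t-1}+\alpha_tq_t}{S_t}.
\]
Here $\|\hat g_t-\nabla F(y_t)\|_\infty\le\eta/8$. We obtain $\hat g_t$ by sketching $x_P(y_t)$ and applying constraint estimation, each with error $\eta/16$. This costs $\Ot(\eta^{-p}(|P|+\eta^{-2}))$ per iteration.

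Let $\ell_t\ge F$ be the affine function tangent to $F$ at $y_t$. Since $\bar y_t-y_t=\frac{\alpha_t}{S_t}(q_t-q_{t-1})$, inequality \eqref{eq:smooth} and Pinsker's inequality give
\begin{align*}
S_tF(\bar y_t)&\ge S_t\ell_t(\bar y_t)-\tfrac12\|q_t-q_{t-1}\|_1^2\\
&\ge S_{t-1}F(\bar y_{t-1})+\alpha_t\ell_t(q_t)-\mathrm{KL}(q_t\|q_{t-1}).
\end{align*}
From $\ell_t(0)\ge F(0)$ we get $\ell_t(q_t)\ge\ip{\hat g_t}{q_t}-\eta/8-(\log N)/\beta$. Moreover,
\[\alpha_t\ip{\hat g_t}{q_t}-\mathrm{KL}(q_t\|q_{t-1})=\log\sum_jq_{t-1,j}e^{\alpha_t\hat g_{t,j}}.\]
Summed over $t$, these logarithms telescope to $\log\big(|J|^{-1}\sum_j\exp\sum_t\alpha_t\hat g_{t,j}\big)$. This is at least $S_T\nu-\log N$, where $\nu=\max_j\sum_t\alpha_t\hat g_{t,j}/S_T$. With \eqref{eq:softmin}, we conclude that
\[\min_{k\in P}h_k(\bar y_T)\ge\nu-\frac\eta8-\frac{\log2N}\beta-\frac{\log N}{S_T}\ge\nu-\eta.\]

Take $y=\bar y_T$ and $x=\sum_t\alpha_tx_P(y_t)/S_T$. Then $g_j(x)\le\nu+\eta/8$ for $j\in J$. Clipping $\nu$ to $[-1,1]$ preserves both conclusions. Finally, let $\tilde x$ be the same convex combination of the $T$ sketches.
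\end{proof}

In Algorithm~\ref{alg:main} we call Proposition~\ref{prop:subgame} with $\eta=\tau\delta/4$ and retain the sketch $\tilde x_t$. By Theorem~\ref{thm:outer}(b), all subgame calls together cost
\begin{equation}\label{eq:subcost}
K\cdot\Ot(\theta^{-3-p})=\Ot(\theta^{-4-p}).
\end{equation}

\section{Quantum implementation of the oracles}\label{sec:quantum}

\begin{theorem}\label{thm:quantum}
A $\theta$-solution can be computed with probability at least $1-\theta$ using
$\Ot(\min\{\sqrt N\theta^{-2}+\theta^{-5},\ N\theta^{-2}+\theta^{-4}\})$ queries to $O_R$ and $O_b$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:qest} below supplies both estimation procedures with $p=1$. The second bound is Proposition~\ref{prop:subgame} with $P=E$. For the first, run Algorithm~\ref{alg:main}. The subgame calls cost $\Ot(\theta^{-5})$ by \eqref{eq:subcost}. By Lemma~\ref{lem:qselect} below and Theorem~\ref{thm:outer}(a), the selection calls cost
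\[\sum_t\Ot\big(\sqrt N\theta^{-1}v_t^{-1}+\theta^{-3}v_t^{-2}\big)=\Ot(\sqrt N\theta^{-2}+\theta^{-5}).\qedhere\]
\end{proof}

Theorem~\ref{thm:main}(i) follows from Lemma~\ref{lem:reduction}. The total failure probability is at most $(5+\log_2\gamma)/(16\gamma)<1/3$.

\subsection{Quantum cone and constraint estimation}

Say that a unitary \emph{encodes} a vector $u$ if, on the all-zero input, the part of its output with all ancillas zero is $\sum_iu_i\ket i$. A linear combination of $O_R$ and $O_b$ gives a unitary $U_{j,k}$ encoding $a_j^{(k)}$. It uses $O(1)$ queries, also when controlled on $j$ and $k$. A further linear combination with weights $y_j$ encodes $a^{(k)}(y)$. Flagging coordinate zero in an ancilla then encodes $(0,\vec a^{(k)}(y))$, still with $O(1)$ queries.

\begin{lemma}[Constraints as observables]\label{lem:obs}
For a $\beta$-sketch $\tilde x$ and $\eta>0$, there are a state $\ket\psi$, Hermitian unitaries $W_j$ and a known $Q=O(1)$ such that
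\[|Q\bra\psi W_j\ket\psi-g_j(\tilde x)|\le\eta\qquad\text{for all }j.\]
The state is prepared unitarily with $\Ot(\beta)$ queries. The unitary $\sum_j\ket j\!\bra j\otimes W_j$ uses $O(1)$ queries.
\end{lemma}
\begin{proof}
Let $Q=2\sum_l|c_l|$. For each $l$, there is a unitary $U'_l$ that encodes $\operatorname{sgn}(c_l)t_l/2$ within $\eta/Q$ using $\Ot(\beta)$ queries. This is immediate for a scalar term. For a vector term, it follows from Fact~\ref{f:amp} with amplification factor $\kappa_l/2$. These circuits can be run in superposition over $l$, because queries may be controlled.

Give $U'_l$ and $U_{j,k}$ a common coordinate register and disjoint ancillas. Then the inner product of $U'_l\ket{\bar0}$ and $U_{j,k}\ket{\bar0}$ is that of the encoded vectors. Set
\begin{align*}
\ket\psi&=\sum_l\sqrt{|c_l|/Q}\,\ket l\big(\ket0\ket{\bar0}+\ket1U'_l\ket{\bar0}\big),\\
W_j&=\sum_l\ket l\!\bra l\otimes\big(\ket1\!\bra0\otimes U_{j,k_l}+\ket0\!\bra1\otimes U_{j,k_l}^\dagger\big).
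\end{align*}
Then $Q\bra\psi W_j\ket\psi=2\sum_l|c_l|\operatorname{Re}\bra{\bar0}U_l'^\dagger U_{j,k_l}\ket{\bar0}$. This is within $\eta$ of $\sum_lc_l\ip{a_j}{t_l}=g_j(\tilde x)$.
\end{proof}

\begin{lemma}\label{lem:qest}
Cone estimation takes $\Ot(1/\eta)$ queries, and constraint estimation takes $\Ot((|J|+\beta^2)/\eta)$ queries.
\end{lemma}
\begin{proof}
Amplitude estimation (Fact~\ref{f:ae}) applied to the encoding of $(0,\vec a^{(k)}(y))$ gives its norm. Applied to a Hadamard test on the encoding of $a^{(k)}(y)$, it gives the scalar part.

For constraint estimation, apply Fact~\ref{f:multi} to the state and observables of Lemma~\ref{lem:obs}. The state preparations cost $\Ot(\beta\sqrt{|J|}/\eta)$ queries. Up to known gates, each controlled evolution under $W_j$ is an evolution under one fixed Hermitian unitary, the direct sum of the identity and all $\pm W_j$. That unitary costs $O(1)$ queries, and the total evolution time is $\Ot(|J|/\eta)$. Applying Fact~\ref{f:frac} to each stretch between state preparations implements all the evolutions with $\Ot(|J|/\eta)$ queries. Finally, $\beta\sqrt{|J|}\le|J|+\beta^2$. Medians of repeated runs reduce the failure probabilities.
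\end{proof}

\subsection{Quantum implementation of the selection oracle}

Preparing $\ket\psi$ inside a Grover search would multiply the leading term by $\beta$. We instead supply copies of $\ket\psi$ in advance and use two-phase search.

\begin{lemma}\label{lem:qselect}
If statements (a) and (b) of Theorem~\ref{thm:outer} hold, the selection oracle in round $t$ can be implemented with $\Ot(\sqrt N\theta^{-1}v_t^{-1}+\theta^{-3}v_t^{-2})$ queries.
\end{lemma}
\begin{proof}
For $s\le t$, let $\ket{\psi_s}$ and $W_{s,j}$ come from Lemma~\ref{lem:obs}, applied to $\tilde x_s$ with error $\tau\delta/4$. Amplitude estimation with the projector $(I+W_{s,j})/2$ estimates $\bra{\psi_s}W_{s,j}\ket{\psi_s}$ within $\eta$. It uses $O(1/\eta)$ applications of $W_{s,j}$ and $O(1/\eta)$ controlled reflections about $\ket{\psi_s}$. Implement each reflection from copies by Fact~\ref{f:copies}, with error a small constant times $\eta$. The estimate then takes $O(1/\eta)$ queries and $O(1/\eta^2)$ copies.

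Consequently, for a constraint $j$ we can estimate $V_j(z_s)$ within $\tau v_s$ using $\Ot(v_s^{-1})$ queries and $\Ot(v_s^{-2})$ copies of $\ket{\psi_s}$. For a cone, cone estimation achieves the same without copies. Let
\[\ket\Phi=\bigotimes_{s\le t}\ket{\psi_s}^{\otimes\Ot(v_s^{-2})}.\]
By (a), preparing $\ket\Phi$ takes $\Ot(\theta^{-3})$ queries. Given $\ket\Phi$ and an item $i$, estimate all of $V_i(z_1),\dots,V_i(z_t)$ and apply the test of Lemma~\ref{lem:test}. With measurements deferred, this is a unitary, controlled on $i$, that makes $\sum_s\Ot(v_s^{-1})=\Ot(\theta^{-1})$ queries. It accepts with probability at least $0.9$ if $\xi_t(i)\le w_t(i)$, and at most $0.1$ if $\xi_t(i)>2w_t(i)$.

Put $B=\lceil8D/v_t^2\rceil$, and split $E$ into at most $B$ groups of size at most $\lceil N/B\rceil$. In each group, repeatedly apply Fact~\ref{f:search} to the items not yet found, with fresh copies of $\ket\Phi$, until it reports that none remains. The items found form a valid output of the selection oracle. By (b) there are at most $B$ of them, so there are at most $2B$ searches. Each costs $\Ot(\sqrt{1+N/B}\,\theta^{-1}+\theta^{-3})$ queries, and the bound follows.
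\end{proof}

\section{Classical implementation of the oracles}\label{sec:classical}

\begin{theorem}\label{thm:classical}
A $\theta$-solution can be computed with probability at least $1-\theta$ using
$\Ot(\min\{N\theta^{-2}+\theta^{-6},\ N\theta^{-3}+\theta^{-5}\})$ samples, queries and arithmetic operations.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:ccone} and~\ref{lem:cconstraint} below supply both estimation procedures with $p=2$. The second bound is Proposition~\ref{prop:subgame} with $P=E$.

For the first, run Algorithm~\ref{alg:main}. The subgame calls cost $\Ot(\theta^{-6})$ by \eqref{eq:subcost}. In round $t$, estimate every violation of $z_t$ within $\tau v_t$. This takes $r$ cone estimations and one constraint estimation on $\tilde x_t$, at cost $\Ot((N+\theta^{-2})v_t^{-2})$. Update a stored weight estimate for each item by \eqref{eq:weights}, and select the items that pass the test of Lemma~\ref{lem:test}. By Theorem~\ref{thm:outer}(a), selection costs $\Ot(N\theta^{-2}+\theta^{-4})$ in total.
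\end{proof}

Theorem~\ref{thm:main}(ii) follows from Lemma~\ref{lem:reduction} as before.

\subsection{Classical cone estimation}

Fix a cone $k$ and a distribution $y$. Write $\vec a_j=\vec a_j^{(k)}$, $\vec u=\E_{j\sim y}\vec a_j$ and $\rho=\|\vec u\|$. We use rejection sampling for linear combinations, as in \cite{Tan}, applied to two terms at a time. For $B$ a power of two, the procedure $\mathsf{Draw}(B)$ either fails or returns a coordinate $i$ and a number $\chi\ne0$.

\begin{itemize}
\item $\mathsf{Draw}(1)$ samples $j\sim y$. It returns $(i,\vec a_{j,i})$ with probability $\vec a_{j,i}^{\,2}$ for each $i$, and otherwise fails. To do so, it samples a coordinate of $A_j^{(k)}$ with probability $\|A_j^{(k)}\|^2/16$ and discards coordinate zero.
\item $\mathsf{Draw}(2B)$ calls $\mathsf{Draw}(B)$ once, and fails if that call fails. Given its output $(i,\chi)$, it computes the mean $\chi'$ of $\vec a_{j,i}$ over $B$ fresh samples $j\sim y$. It returns $(i,\frac{\chi+\chi'}2)$ with probability $\frac{(\chi+\chi')^2}{2(\chi^2+\chi'^2)}$, and otherwise fails.
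\end{itemize}

Let $\omega_B$ be zero on failure. On success, let it have entry $1/\chi$ at coordinate $i$ and zeros elsewhere.

\begin{lemma}\label{lem:draw}
The success probability of $\mathsf{Draw}(B)$ is $\phi_B=\rho^2+\zeta/B$, where $\zeta=\E_{j\sim y}\|\vec a_j-\vec u\|^2\le1$. Its expected cost is $O(B\rho^2+\log2B)$. Moreover, $\E\omega_B=\vec u$, and $\E\ip{\vec a}{\omega_B}^2\le\|\vec a\|^2$ for every vector $\vec a$.
\end{lemma}
\begin{proof}
Let $Y$ be the mean of $B$ independent vectors $\vec a_j$ with $j\sim y$. We claim that $\mathsf{Draw}(B)$ returns $(i,\chi)$ with probability $\chi^2\Pr[Y_i=\chi]$. This holds for $B=1$. If it holds for $B$, and $Y'$ is an independent copy of $Y$, then the probability for $2B$ is
\[\E\left[Y_i^2\,\frac{(Y_i+Y_i')^2}{2(Y_i^2+Y_i'^2)}\,\mathbf1\Big[\frac{Y_i+Y_i'}2=\chi\Big]\right],\]
with $0/0=0$. By exchangeability, we may replace the first factor by $(Y_i^2+Y_i'^2)/2$. This gives the claim for $2B$.

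Summing over outputs gives $\phi_B=\E\|Y\|^2=\rho^2+\zeta/B$. The stage from $B'$ to $2B'$ is reached with probability $\phi_{B'}$ and costs $O(B')$, which gives the expected cost. Coordinate $i$ of $\omega_B$ has mean $\E Y_i=\vec u_i$ and second moment $\Pr[Y_i\ne0]\le1$. The last assertion follows because $\omega_B$ has at most one nonzero entry.
\end{proof}

\begin{lemma}\label{lem:ccone}
Cone estimation has classical cost $\Ot(\eta^{-2})$.
\end{lemma}
\begin{proof}
The scalar part is the mean of a bounded random variable, so we only treat $\rho$. By the Chernoff bound, $\Ot(\eta^{-2})$ runs of $\mathsf{Draw}(B)$ give a success frequency whose square root $f_B$ satisfies $|f_B-\sqrt{\phi_B}|\le\eta$. Also, $\rho\le\sqrt{\phi_B}\le\rho+B^{-1/2}$.

Try $B=1,2,4,\dots$, and stop when $B\ge\eta^{-2}$ or $f_B\ge4B^{-1/2}$. If $B\ge\eta^{-2}$, output $f_B$, which is within $2\eta$ of $\rho$.

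Otherwise $\eta<B^{-1/2}$, and so $\rho\ge2B^{-1/2}>2\eta$. Then $\phi_B,\phi_{2B}\le\frac54\rho^2$. It follows that $f_B^2$ and $f_{2B}^2$ are within $3\eta\rho$ of $\phi_B$ and $\phi_{2B}$. Since $2\phi_{2B}-\phi_B=\rho^2$, the output $\sqrt{\max\{0,2f_{2B}^2-f_B^2\}}$ is within $9\eta$ of $\rho$.

If we do not stop at $B$, then $\rho\le f_B+\eta<5B^{-1/2}$. Hence, when the estimates are accurate, we run only levels with $B\rho^2\le100$ and $B=O(\eta^{-2})$. By Lemma~\ref{lem:draw}, the expected total cost of all such levels is $\Ot(\eta^{-2})$. Abort at ten times this bound, take the median of repeated runs, and rescale $\eta$.
\end{proof}

\subsection{Classical constraint estimation}

As in \cite{CHW}, one sparse unbiased estimate of the primal vector serves all constraints.

\begin{lemma}\label{lem:cconstraint}
Constraint estimation has classical cost $\Ot((|J|+\beta^2)\eta^{-2})$.
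\end{lemma}
\begin{proof}
Let $Q=\sum_l|c_l|=O(1)$, and draw $l$ with probability $|c_l|/Q$. If $t_l$ is a scalar term, put $X=Q\operatorname{sgn}(c_l)t_l$. Otherwise, take the power of two $B\in[\kappa_l^2,2\kappa_l^2)$. Let $X$ be $Q\operatorname{sgn}(c_l)\kappa_l$ times the mean of $B$ independent copies of $\omega_B$ for $(k_l,y_l)$, placed in the vector part of cone $k_l$.

By Lemma~\ref{lem:draw}, $\E X=\tilde x$. For a vector term, $\kappa_l\rho\le1$, so $B\rho^2\le2$. Conditioned on such a term,
\[\E\ip{a_j}X^2\le Q^2\kappa_l^2(\rho^2+1/B)\le2Q^2.\]
The expected number of nonzero entries is at most $B\phi_B\le3$, and the expected cost of drawing $X$ is $\Ot(\beta^2)$. The same bounds hold trivially for a scalar term.

Average $O(\eta^{-2})$ copies of $X$ and compute the inner product with each $a_j$, $j\in J$. The expected cost is $\Ot((\beta^2+|J|)\eta^{-2})$; abort at ten times this bound. By the inequalities of Markov and Chebyshev, each estimate is produced and accurate with probability at least $0.8$. Take coordinatewise medians over $O(\Lambda)$ repetitions.
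\end{proof}

\begin{remark}[A single Gibbs point as output]\label{rem:format}
Algorithm 1 of \cite{FDM} makes $\Ot(\theta^{-2})$ calls to an oracle that looks for a violated constraint at the point proportional to $e^{-A^\top y}$, where $y\ge0$ and $\|y\|_1=\Ot(1/\theta)$. Add a zero row and pad $y$ on it so that $\|y\|_1\ge1$. The point is then $\frac12x_E(y/\|y\|_1)$ with $\beta=4\|y\|_1$. Lemmas~\ref{lem:sketch} and~\ref{lem:cconstraint} estimate all its violations within $\theta/5$ at cost $\Ot(N\theta^{-2}+\theta^{-4})$. This gives classical cost $\Ot((r+m)\gamma^4+\gamma^6)$ with exactly the output of \cite{FDM}.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\theta$ be at most a small absolute constant, and allow cones of any size. The following hold for algorithms with success probability at least $2/3$.
\begin{enumerate}
\item[(a)] For $m=2$ and $r\ge2$, distinguishing instances with a $0$-feasible point from instances with no $\theta$-feasible point takes $\Omega(r\theta^{-2})$ classical samples and queries.
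\item[(b)] For $r=1$ and $m\ge\theta^{-3}$, outputting the vector $y$ of a $\theta$-solution takes $\widetilde\Omega(m\theta^{-2})$ classical samples and queries, and $\widetilde\Omega(\sqrt m\,\theta^{-2})$ quantum queries.
\end{enumerate}
\end{theorem}

Let $\alpha$ be the power of two in $[128\theta,256\theta)$, with $\alpha\le\frac12$, and let $d$ be a sufficiently large power of two. We reduce from a problem on $M$ strings in $\{\pm1\}^d$, each with mean $0$ or $\alpha$. Strings with mean $\alpha$ are \emph{marked}.

\begin{lemma}\label{lem:count}
For $M\ge2(B+1)$, distinguishing $B$ from $B+1$ marked strings takes $\Omega(M/\alpha^2)$ randomized bit queries and $\Omega(\sqrt{M(B+1)}/\alpha)$ quantum bit queries.
\end{lemma}
\begin{proof}
For the randomized bound, fix $B$ marked strings. Choose the others uniformly with mean zero, except that in the alternative case one of them, chosen at random, has mean $\alpha$. As $d\to\infty$, the answers to any bounded number of distinct queries converge to independent coin flips. For a $T$-query algorithm, the chain rule and convexity bound the relative entropy between the two transcript distributions by $O(\alpha^2T/(M-B))$. Thus $T=\Omega(M/\alpha^2)$.

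For the quantum bound, relate an input with $B$ marked strings to every input obtained by changing $\alpha d/2$ entries of one unmarked string from $-1$ to $+1$. The relation is regular on both sides. A given bit differs in at most a fraction $\alpha/(M-B)$ of the neighbours of an input on the first side. On the second side the fraction is at most $\alpha/(B+1)$. By Ambainis's theorem \cite{Amb}, the query complexity is at least a constant times the inverse square root of the product of these fractions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s_1,\dots,s_M$ be the strings divided by $\sqrt d$. Let $o=\mathbf1/\sqrt d$ and $\mu_j=\ip o{s_j}\in\{0,\alpha\}$. In the instances below, all entries have known magnitudes. Classical samples and norms therefore reveal nothing, while an entry query or a use of $O_R$ can be simulated with $O(1)$ bit queries.

(a) Take $M=r$, $A_1^{(k)}=(0,o)$ and $A_2^{(k)}=(0,s_k)$. Averaging the two constraints shows that every $x\in\cL$ of trace one satisfies
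\[\max_j(Ax)_j\ge-\tfrac14\max_k\|o+s_k\|=-\tfrac14\max_k\sqrt{2+2\mu_k}.\]
Equality is attained on a maximizing cone, with $\vec x^{(k)}$ in the direction $-(o+s_k)$. Set $b_1=b_2=-\frac14\sqrt{2+2\alpha}$. If some string is marked, there is a $0$-feasible point. If none is, every point violates a constraint by more than $\alpha/8\ge\theta$. Apply Lemma~\ref{lem:count} with $B=0$.

(b) Take $M=m-1$ and $B=(24/\alpha)^2$. Randomly permute the strings, and independently permute the bits within each string. Use $b=0$ and the rows
\[A_0=\tfrac12\big(\tfrac12,-o\big),\qquad A_j=\tfrac12(0,s_j)\quad(1\le j\le M).\]
Write $s_j=\mu_jo+f_j$, with $f_j\perp o$. For large $d$, with probability at least $0.99$, we have $|\ip{f_j}{f_{j'}}|\le1/(2M)$ for all $j\ne j'$. The Gram matrix of the $f_j$ then has its eigenvalues in $[\frac14,\frac32]$.

Let $y'=(y_1,\dots,y_M)$, and let $y_*$ be the mass of $y$ on marked rows. For the single cone,
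\[8h(y)=\frac{y_0}2-\Big((y_0-\alpha y_*)^2+\Big\|\sum_{j\ge1}y_jf_j\Big\|^2\Big)^{1/2}\le\frac{\alpha y_*}2-\frac{\|y'\|}4.\]
Choosing $y_0=\alpha/(1+\alpha)$ and spreading the remaining mass uniformly over the marked rows gives $8h\ge\alpha/3-2/\sqrt B=\alpha/4$. By \eqref{eq:weak}, the vector $y$ of a $\theta$-solution maximizes $h$ within $2\theta$, so $8h(y)\ge\alpha/8$. Hence $y_*\ge\frac14$ and $\|y'\|\le2\alpha$.

List the at most $16B$ rows $j\ge1$ with $y_j\ge1/(16B)$. The marked rows on this list carry mass at least $\frac18$. By Cauchy--Schwarz, there are at least $1/(256\alpha^2)=\Omega(B)$ of them. Because the strings were randomly permuted, each marked string is listed with probability $\Omega(1)$. So $O(\log B)$ independent runs list all marked strings with probability at least $0.9$.

Checking the listed strings costs $\Ot(\theta^{-4})$ classical queries, or $\Ot(\theta^{-3})$ quantum queries by amplitude estimation. This determines the number of marked strings. For $m\ge\theta^{-3}$, the checking cost is of lower order than the bounds of Lemma~\ref{lem:count}, and (b) follows.
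\end{proof}

We do not know whether the additive terms $\gamma^5$ and $\gamma^6$ in Theorem~\ref{thm:main} can be removed.

\appendix
\section{Quantum implementation toolset}\label{app:tools}

None of the query or copy counts below depends on the dimension of the registers.

\begin{fact}[Amplitude estimation \cite{BHMT}]\label{f:ae}
Let $\Pi$ be a projector. One copy of $\ket\psi$, with $O(1/\eta)$ controlled reflections about $\ket\psi$ and about the range of $\Pi$, suffices to estimate $\|\Pi\ket\psi\|$ within $\eta$ with probability at least $0.8$.
\end{fact}

\begin{fact}[Uniform amplification {\cite[Theorem 30]{GSLW}}]\label{f:amp}
Given a block-encoding of $M$ and $\kappa>0$ with $\kappa\|M\|\le\frac12$, one can block-encode $\kappa M$ within $\eta$ using $O((1+\kappa)\log((2+\kappa)/\eta))$ calls to the block-encoding and its inverse. (The case $\kappa\le1$ is trivial.)
\end{fact}

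\begin{fact}[Many expectation values {\cite[Theorem 1]{Hug}}]\label{f:multi}
Let $W_1,\dots,W_M$ be Hermitian with norm at most one, and let $U$ prepare $\ket\psi$. With probability at least $2/3$, all $\bra\psi W_j\ket\psi$ can be estimated within $\eta$. This takes $\Ot(\sqrt M/\eta)$ calls to $U^{\pm1}$ and, for each $j$, $\Ot(\sqrt M/\eta)$ controlled gates $e^{-ixW_j}$ with $|x|=O(1/\sqrt M)$.
\end{fact}

\begin{fact}[Fractional queries {\cite[Lemma 3.8 and Section 4]{BCCKS}}]\label{f:frac}
Let $W$ be a Hermitian unitary. Consider a circuit of known gates and gates $e^{-ixW}$, with $x\ge0$ and total evolution time at most $T$, where $T\ge1$. It can be simulated within error $\mu$ using $O(T\log(T/\mu))$ controlled applications of $W$.
\end{fact}

\begin{fact}[Reflections from copies \cite{LMR,KLLOY}]\label{f:copies}
A circuit independent of $\ket\psi$ implements the controlled reflection about $\ket\psi$ within diamond distance $\mu$, consuming $O(1/\mu)$ copies of $\ket\psi$.
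\end{fact}

\begin{fact}[Two-phase search {\cite[Section 3.1]{vAGsdp}}]\label{f:search}
Suppose $M$ unitary tests on a state $\ket\Phi$ can be applied controlled on their index. Using $\operatorname{polylog}(M/\mu)$ copies of $\ket\Phi$ and $\sqrt M\operatorname{polylog}(M/\mu)$ calls to the controlled test and its inverse, one can do the following with probability at least $1-\mu$: either return a test with acceptance probability at least $1/3$, or report correctly that all acceptance probabilities are below $2/3$.
\end{fact}

\end{document}
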